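# Abstraction-Based Verification of Approximate Pre-Opacity for Incrementally Lyapunov Stable Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the verification of approximate pre-opacity for discrete-time control systems with compact state and input sets and continuous data. Hou, Liu, Yin and Zamani gave a sound abstraction for incrementally input-to-state stable systems, whose runs forget their initial states. We remove the need for forgetting. First, for every incrementally Lyapunov stable system with a known stability bound, we construct sound finite abstractions whose states are quantized flow maps. They certify pre-opacity exactly when it holds with a margin under all small model errors that respect the bound. Second, for incrementally asymptotically stable systems driven by nonresonant oscillators, we give a finite test that is complete up to arbitrarily small margins, with no robustness assumption on the dynamics. This completeness fails at every resonant frequency. Finally, we consider Lipschitz systems given by programs, whose $k$-step sensitivity to the initial state is at most a known multiple of a computable nondecreasing function $\Lambda(k)$. Their robust instances are decidable if and only if $\Lambda$ is bounded.

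**Index Terms:** Opacity, finite abstractions, incremental stability, decidability.

## I. Introduction

The sensor signals of a cyber-physical system can disclose its future behavior as well as its past. Opacity asks that an intruder who knows the model and reads the outputs can never be certain of a secret; see [6] for a recent overview. Pre-opacity, introduced for discrete-event systems in [2], treats a future visit to a secret state as the information to be protected.

For physical outputs, Yin, Zamani and Liu [3] defined approximate opacity and related incrementally input-to-state stable ($\delta$-ISS) systems to finite abstractions in both directions. Stochastic abstractions followed in [4], and barrier certificates give sufficient conditions without an abstraction [5]. The closest work is that of Hou, Liu, Yin and Zamani [1]. Their Theorems 2 and 3 concern $\delta$-ISS systems that satisfy a one-step contraction inequality. They provide a finite system whose $\delta$-approximate pre-opacity implies $(\delta+2\varepsilon)$-approximate pre-opacity of the control system. This excludes undamped oscillators and rotations. For an irrational rotation, the system relation of [1] can fail to give any nontrivial guarantee, whichever finite system is used (Section VI).

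Completeness is better understood for properties of single runs. Robust reachability is decidable [8], and approximately complete abstractions are known for control synthesis [7], [9]. Pre-opacity also requires the existence of a second run of the same system, which an over-approximation does not supply.

**Our contribution.** We extend the main theorem of [1] to systems whose runs need not converge to one another. Throughout, the state and input sets are compact and the data are continuous.

1. For every incrementally Lyapunov stable system with a known bound, we construct sound finite abstractions and characterize what they certify (Theorem 3). When the state set is a finite union of boxes, they certify every instance that is robust to model errors continuous in the initial state.
2. For incrementally asymptotically stable systems driven by nonresonant oscillators, no robustness of the dynamics is needed. A finite test certifies pre-opacity whenever it holds with some margin in the precision and the secret set (Theorem 4). The systems of [1] belong to the case with no oscillator.
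3. The stability assumption in the first result is sharp. For Lipschitz dynamics given by programs, allowing any unbounded computable growth of sensitivity makes even the robust instances undecidable (Theorem 5).

Several ideas come from earlier work. Treating flow maps as points of a compact space goes back to Ellis [12]. Quantization errors are resolved adversarially as in [7], [10], and our estimator builds on those of [1], [3]. Lemma 3 is related to the study of automata reading almost periodic words [13]. Franek and Krčál [11] used homotopy theory to show that robust solvability of equations is undecidable. In Theorem 5, by contrast, robustness is promised rather than tested.

## II. Preliminaries

### A. Notation

Each Euclidean space carries a fixed norm $\|\cdot\|$, which is the infinity norm in Section V-C. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. We write $U^*$ for the finite words over $U$, $\emptyset$ for the empty word, $|v|$ for the length of $v$, and $v|i$ for its prefix of length $i$.

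An *$\eta$-net* of a compact set is a finite subset within distance $\eta$ of every point. A *quantizer* maps the set to the net, moves points by at most $\eta$, and fixes the net. It acts on words letter by letter. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the distance from $\varphi$ to $0$ is $|\varphi|$.

### B. System Model

A control system is a tuple $\Sigma=(X,U,f,h,s)$. The sets $X$ and $U$ are nonempty compact subsets of Euclidean spaces. The transition map $f:X\times U\to X$, the vector output map $h$, and the function $s:X\to\mathbb R$ are continuous. Every state is initial, as in [1]. The secret set is $S=\{s\le0\}$; any nonempty closed set arises from $s=\operatorname{dist}(\cdot,S)$.

We fix a nondecreasing modulus $\omega$ with $\omega(r)\to0$ as $r\to0$. Changing each argument by at most $r$ changes $f$, $h$ and $s$ by at most $\omega(r)$. The flow maps are $\xi_\emptyset=\mathrm{id}$ and $\xi_{vu}(x)=f(\xi_v(x),u)$.

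**Definition 1.** Given $\sigma\in\mathcal K$, the system is *incrementally Lyapunov stable with bound $\sigma$*, or *$\sigma$-stable*, if
$$\|\xi_v(x)-\xi_v(x')\|\le\sigma(\|x-x'\|)\qquad\text{for all }v\in U^*,\ x,x'\in X.$$

Every $\delta$-ISS system has this property, and so does every system whose maps $f(\cdot,u)$ are nonexpansive. Neither decay nor an input gain is required.

### C. Approximate Pre-Opacity

A *model* is a family $\psi=(\psi_v)_{v\in U^*}$ of maps $X\to X$ with $\psi_\emptyset=\mathrm{id}$. We identify $\Sigma$ with the model $\xi$.

**Definition 2.** A model $\psi$ is *$(K,\delta,\theta)$-pre-opaque* if, for all $n\ge0$, $x\in X$ and $v\in U^n$, there are $x'\in X$ and $v'\in U^{n+K}$ such that
$$\max_{0\le i\le n}\|h(\psi_{v|i}(x))-h(\psi_{v'|i}(x'))\|\le\delta,\qquad s(\psi_{v'}(x'))>\theta .$$
For $\theta=0$ we say that it is *$K$-step $\delta$-approximate pre-opaque*.

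The definition in [1] asks for a non-secret state at each time $n+t$ with $t\ge K$. This is equivalent: extend $v$ by $t-K$ arbitrary inputs and apply Definition 2. The parameter $\theta$ inflates or deflates the secret set.

### D. Robust Pre-Opacity

**Definition 3.** A model $\psi$ is a *$\rho$-perturbation* of $\Sigma$ if
$$\|\psi_{vu}(x)-f(\psi_v(x),u)\|\le\rho\qquad\text{for all }v,u,x.$$
It is *continuous* if every $\psi_v$ is continuous. A $\rho$-perturbation is a *$(\sigma,\rho)$-perturbation* if
$$\|\psi_v(x)-\psi_v(x')\|\le\sigma(\|x-x'\|)+\rho\qquad\text{for all }v,x,x'.$$
The system is *robustly $(K,\delta)$-pre-opaque* if, for some $\rho>0$, every continuous $\rho$-perturbation is $(K,\delta-\rho,\rho)$-pre-opaque. It is *$\sigma$-robustly $(K,\delta)$-pre-opaque* if this holds with $(\sigma,\rho)$-perturbations instead.

The errors are causal: they may depend on the initial state and on the inputs applied so far. No regularity in the inputs is imposed.

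**Lemma 1.** Let $X$ be a retract of one of its neighborhoods, such as a finite union of boxes or a sphere [15], and let $\sigma\in\mathcal K$. For every $e>0$ there is $\rho>0$ such that each $(\sigma,\rho)$-perturbation is uniformly within $e$ of a continuous $e$-perturbation. Hence robust pre-opacity implies $\sigma$-robust pre-opacity.

*Proof.* Let $R$ retract a compact neighborhood onto $X$. Take a finite continuous partition of unity $(\lambda_p)$ on $X$, indexed by points $p\in X$, such that $\lambda_p(x)>0$ implies $\|x-p\|<\rho$. For a $(\sigma,\rho)$-perturbation $\psi$, put $\psi'_\emptyset=\mathrm{id}$ and
$$\psi'_v(x)=R\Big(\sum_p\lambda_p(x)\psi_v(p)\Big),\qquad v\ne\emptyset .$$
The sum is within $\sigma(\rho)+\rho$ of $\psi_v(x)$. For small $\rho$, therefore, $\psi'$ is well defined and continuous. It is within some $e_\rho$ of $\psi$, where $e_\rho\to0$ independently of $\psi$, and it is a $(\rho+e_\rho+\omega(e_\rho))$-perturbation. This proves the first claim.

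If $\rho_0$ witnesses robust pre-opacity, choose $e\le\rho_0$ with $4\omega(e)\le\rho_0$. Then $\psi$ is $(K,\delta-\rho_0/2,\rho_0/2)$-pre-opaque, and we may take $\rho\le\rho_0/2$. ∎

## III. Verification of Approximate Pre-Opacity in Finite Ensemble Systems

This section introduces the finite objects used as abstractions and gives a necessary and sufficient test for their pre-opacity. One abstract state describes several copies of the plant driven by a common input.

**Definition 4.** A *finite ensemble system* $E=(P,A,a_0,W,\to,H,N)$ consists of:

- nonempty finite sets $P$ of members, $A$ of states and $W$ of inputs;
- an initial state $a_0$ and a transition relation $\to\ \subseteq A\times W\times A$;
- an output vector $H(a,p)$ for each state and member;
- a set $N(a)\subseteq P$ of non-secret members for each state.

A *resolution* is a map $r:W^*\to A$ with $r(\emptyset)=a_0$ and $r(w)\xrightarrow{u}r(wu)$ for all $w,u$. We call $E$ *$(K,\delta)$-pre-opaque* if, for every resolution $r$ and all $n\ge0$, $p\in P$ and $w\in W^n$, there are $w'\in W^{n+K}$ and $p'\in N(r(w'))$ with
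$$\max_{0\le i\le n}\|H(r(w|i),p)-H(r(w'|i),p')\|\le\delta .$$

Repeatedly deleting states that lack a successor under some input does not change the resolutions. If $a_0$ is deleted, there are none and the property is vacuous. In this section we may thus assume that all successors exist.

Let $B(a,y)=\{p:\|H(a,p)-y\|\le\delta\}$. For $Q\subseteq A\times2^P$, define
$$F_y(Q)=\{(a,D):\forall u\ \exists\, a\xrightarrow{u}a'\text{ with }(a',D\cap B(a',y))\in Q\}.$$
The indicator sets are
$$\mathcal T_0=\{(a,D):D\cap N(a)=\varnothing\},\qquad
\mathcal T_{j+1}=\{(a,D):\forall u\ \exists\, a\xrightarrow{u}a'\text{ with }(a',D)\in\mathcal T_j\}.$$

**Definition 5.** The estimator $Obs(E)$ has states $(p,a,D,Q)$ with $p\in P$ and $(a,D)\in Q\subseteq A\times 2^P$. Such a state is initial if $a=a_0$ and $D=B(a_0,H(a_0,p))$. It has a $u$-transition to the state $(p,a',D',Q')$ if $a\xrightarrow{u}a'$ and, with $y=H(a',p)$,
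$$D'=D\cap B(a',y),\qquad Q=F_y(Q').$$

**Theorem 1.** The system $E$ is $(K,\delta)$-pre-opaque if and only if no reachable state of $Obs(E)$ has $Q=\mathcal T_K$.

*Proof.* Given outputs $y_0,\dots,y_n$, put $Q_{n+j}=\mathcal T_{K-j}$ for $0\le j\le K$ and $Q_{i-1}=F_{y_i}(Q_i)$ for $1\le i\le n$. Given also a resolution $r$, put
$$\operatorname{pos}(w')=\Big(r(w'),\ \bigcap_{i\le\min(|w'|,n)}B(r(w'|i),y_i)\Big).$$
A triple $(r,p,w)$ violates Definition 4 exactly when, for $y_i=H(r(w|i),p)$, all words $w'$ of length $n+K$ satisfy $\operatorname{pos}(w')\in\mathcal T_0$.

($\Rightarrow$) Suppose that $Obs(E)$ has a run $(p,a_i,D_i,Q_i)_{i\le n}$ from an initial state, with input word $w$ and $Q_n=\mathcal T_K$. Its sets $Q_i$ are those above for $y_i=H(a_i,p)$. We define $r$ by induction on length, maintaining
$$\operatorname{pos}(w')\in Q_{|w'|}\qquad(|w'|\le n+K).\tag{1}$$
On prefixes of $w$, set $r(w|i)=a_i$. Then (1) holds because $(a_i,D_i)\in Q_i$. On any other word $w'u$ of length at most $n+K$, use the successor provided by the definition of $Q_{|w'|}$. On longer words use any successor. By (1), the triple $(r,p,w)$ is a violation.

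($\Leftarrow$) If $(r,p,w)$ is a violation, backward induction on length gives (1). Hence $(p,\operatorname{pos}(w|i),Q_i)_{i\le n}$ is a run of $Obs(E)$ from an initial state, and $Q_n=\mathcal T_K$. ∎

## IV. Ensemble Simulation Relation for $K$-Step Pre-Opacity

We next relate a model to a finite ensemble system.

**Definition 6.** We write $\psi\preceq^{\varepsilon,\theta}E$ if there are surjections $\pi:X\to P$ and $\kappa:U\to W$ with the following property. For every $\iota:P\to X$ with $\pi\circ\iota=\mathrm{id}$, some relation $R\subseteq U^*\times A$ satisfies:

1. $(\emptyset,a_0)\in R$.
2. If $(v,a)\in R$, $p\in P$ and $x=\psi_v(\iota(p))$, then $\|h(x)-H(a,p)\|\le\varepsilon$, and $p\in N(a)$ implies $s(x)>\theta$.
3. If $(v,a)\in R$ and $u\in U$, there is a transition $a\xrightarrow{\kappa(u)}a'$ with $(vu,a')\in R$.

**Theorem 2.** If $\psi\preceq^{\varepsilon,\theta}E$ and $E$ is $(K,\delta)$-pre-opaque, then $\psi$ is $(K,\delta+2\varepsilon,\theta)$-pre-opaque.

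*Proof.* Fix $x\in X$ and $v=v_1\cdots v_n$. Let $p=\pi(x)$ and $w=\kappa(v)$, and choose $\iota$ with $\iota(p)=x$. For each $i\ge1$ choose a right inverse $j_i$ of $\kappa$, with $j_i(w_i)=v_i$ when $i\le n$. Write $j(w')=j_1(w'_1)\cdots j_k(w'_k)$ for $w'\in W^k$.

Conditions 1 and 3 give, by induction, a resolution $r$ with $(j(w'),r(w'))\in R$ for all $w'$. Let $p',w'$ be supplied by Definition 4 for $(r,p,w)$. By condition 2 and the triangle inequality, $x'=\iota(p')$ and $v'=j(w')$ satisfy Definition 2 with precision $\delta+2\varepsilon$. ∎

The relation of [1] also requires every abstract transition to be matched by a concrete one. Definition 6 has no such requirement, so abstract runs may drift away from all concrete runs.

## V. Pre-Opacity of Control Systems

We first construct ensemble abstractions of $\sigma$-stable systems. We then treat a class that needs no robustness assumption, and finally show that bounded sensitivity cannot be relaxed.

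### A. Construction of Finite Abstractions

Fix $\eta>0$ and put $\varepsilon_\eta=\omega(\eta)+3\eta$. Choose $\eta$-nets $X_\eta,U_\eta$ with quantizers $\pi,\kappa$. Choose tables $\hat f,\hat h,\hat s$ that approximate $f,h,s$ on the nets within $\eta$.

The ensemble system $E_\eta$ has members $P=X_\eta$ and inputs $W=U_\eta$. Its states are the maps $a:X_\eta\to X_\eta$ such that
$$\|a(p)-a(p')\|\le\sigma(\|p-p'\|+2\eta)+3\eta\qquad\text{for all }p,p'.\tag{2}$$
The initial state is the identity. There is a transition $a\xrightarrow{u}a'$ if and only if
$$\|a'(p)-\hat f(a(p),u)\|\le\varepsilon_\eta\qquad\text{for all }p.\tag{3}$$
Finally, $H(a,p)=\hat h(a(p))$ and $N(a)=\{p:\hat s(a(p))>\varepsilon_\eta\}$.

Errors in (3) can accumulate over time. The slack in (2) does not accumulate, because (2) always refers to the initial distance between two members.

**Theorem 3.** Let $\Sigma$ be $\sigma$-stable and let $K\in\mathbb N$.

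(i) For every $\eta>0$, if $E_\eta$ is $(K,\delta)$-pre-opaque, then $\Sigma$ is $K$-step $(\delta+2\varepsilon_\eta)$-approximate pre-opaque.

(ii) For every $\delta>0$, the following are equivalent:

- (a) $\Sigma$ is $\sigma$-robustly $(K,\delta)$-pre-opaque;
- (b) $E_\eta$ is $(K,\delta-2\varepsilon_\eta)$-pre-opaque for all sufficiently small $\eta$;
- (c) $E_\eta$ is $(K,\delta-2\varepsilon_\eta)$-pre-opaque for some $\eta$.

(iii) If $X$ is a neighborhood retract and $\Sigma$ is robustly $(K,\delta)$-pre-opaque, then (b) holds.

*Proof.* Write $\varepsilon=\varepsilon_\eta$. We first show that every $(\sigma,\eta)$-perturbation $\psi$ satisfies
$$\psi\preceq^{\varepsilon-2\eta,\ \eta}E_\eta.\tag{4}$$
Given $\iota$, relate each word $v$ to $a_v=\pi\circ\psi_v\circ\iota$. Since $\|\iota(p)-p\|\le\eta$, the map $a_v$ satisfies (2). Moreover $a_\emptyset$ is the identity, which is condition 1.

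For $x=\psi_v(\iota(p))$, the values $h(x),s(x)$ differ from $\hat h(a_v(p)),\hat s(a_v(p))$ by at most $\omega(\eta)+\eta=\varepsilon-2\eta$. This gives condition 2. For condition 3, we add the errors from quantizing the successor, from the perturbation, from quantizing the arguments of $f$, and from the table:
$$\|a_{vu}(p)-\hat f(a_v(p),\kappa(u))\|\le\eta+\eta+\omega(\eta)+\eta=\varepsilon .$$
Thus (4) holds.

The model $\xi$ is a $(\sigma,\eta)$-perturbation, so Theorem 2 gives (i). Under (c), the same theorem shows that every $(\sigma,\eta)$-perturbation is $(K,\delta-4\eta,\eta)$-pre-opaque. Hence (c) implies (a). Clearly (b) implies (c).

Now assume (a), with margin $\rho$. For all sufficiently small $\eta$,
$$4\varepsilon\le\rho,\qquad \sigma(t+4\eta)+3\eta\le\sigma(t)+\rho\quad(0\le t\le\operatorname{diam}X).\tag{5}$$
Let $r$ be any resolution of $E_\eta$. Define $\psi_\emptyset=\mathrm{id}$ and $\psi_v(x)=r(\kappa(v))(\pi(x))$ for $v\ne\emptyset$. For every word $v$, including the empty one,
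$$\|\psi_v(x)-r(\kappa(v))(\pi(x))\|\le\eta.\tag{6}$$
By (3) and (6), the one-step error of $\psi$ is at most $\varepsilon+\eta+\omega(\eta)\le\rho$. By (2) and (5), $\psi$ is a $(\sigma,\rho)$-perturbation. It is therefore $(K,\delta-\rho,\rho)$-pre-opaque.

Given $p\in X_\eta$ and $w\in U_\eta^n$, apply this property to $x=p$ and $v=w$, obtaining $x',v'$. Set $p'=\pi(x')$ and $w'=\kappa(v')$. By (6), the two abstract output sequences differ by at most $\delta-\rho+2\varepsilon\le\delta-2\varepsilon$ up to time $n$. Also $\hat s(r(w')(p'))>\rho-\varepsilon\ge\varepsilon$, so $p'\in N(r(w'))$. This proves (b).

Part (iii) follows from (ii) and Lemma 1. ∎

One abstraction serves all $K$. The generality has a cost: $E_\eta$ may have $|X_\eta|^{|X_\eta|}$ states, and its estimator may be doubly exponential in size.

### B. Systems Driven by Oscillators

For the following class, pre-opacity of the nominal system with a margin is enough.

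**Definition 7.** The system $\Sigma$ is *oscillator-driven* with frequency $\alpha\in\mathbb T^d$ if $X=Z\times\mathbb T^d$, its dynamics are
$$z_{k+1}=f_0(z_k,\varphi_k,u_k),\qquad\varphi_{k+1}=\varphi_k+\alpha,$$
and there is $\beta\in\mathcal{KL}$ such that any two runs with the same initial phase and inputs satisfy
$$\|z_k-z'_k\|\le\beta(\|z_0-z'_0\|,k).$$
The frequency is *nonresonant* if $m\cdot\alpha\notin\mathbb Z$ for every nonzero $m\in\mathbb Z^d$.

The initial phase is unknown to the intruder, and both $h$ and $s$ may depend on the phase. The case $d=0$ is nonresonant and contains all $\delta$-ISS systems.

For $\eta>0$, choose $\eta$-nets $Z_\eta,U_\eta,T_\eta$ of $Z,U,\mathbb T^d$. Choose a $Z_\eta$-valued map $f_\eta$ within $2\eta$ of $f_0$, and maps $h_\eta,s_\eta$ within $\eta$ of $h,s$. Level $\eta=0$ denotes the original sets and maps.

Let $g=(g_k)$ be a finite sequence in $\mathbb T^d$. It is a *$\rho$-clock* if $|g_{k+1}-g_k-\alpha|\le\rho$ for all $k$, and an *exact clock* if this holds with $\rho=0$. Sequences of equal length are compared in the maximum distance. An *$\eta$-run along $g$* has the form
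$$x_k=(z_k,c+g_k),\qquad z_{k+1}=f_\eta(x_k,u_k),$$
with $z_0\in Z_\eta$, $c\in T_\eta$ and $u_k\in U_\eta$. All runs share the sequence $g$, and each keeps its own offset $c$.

We call $g=(g_0,\dots,g_{n+K})$, with $n\ge0$, *$(\delta,\theta)$-revealing at level $\eta$* if there is an $\eta$-run $x$ along $g$ such that every $\eta$-run $x'$ along $g$ satisfies
$$\max_{k\le n}\|h_\eta(x_k)-h_\eta(x'_k)\|\le\delta\ \Longrightarrow\ s_\eta(x'_{n+K})\le\theta .$$
Thus $\Sigma$ is $(K,\delta,\theta)$-pre-opaque exactly when no exact clock is $(\delta,\theta)$-revealing at level $0$.

For $\eta>0$, let $\mathcal L_\eta(\delta,\theta)$ be the set of words over $T_\eta$ that are revealing at level $\eta$. This language is regular. An automaton stores the last letter, guesses $x$, and maintains the set of pairs $(z',c')$ consistent with the outputs so far. It guesses $n$, propagates the set for $K$ more letters without filtering, and checks $s_\eta\le\theta$ on the result. The $3\eta$-clocks over $T_\eta$ also form a regular language. Hence the condition
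$$\mathcal L_\eta(\delta-2\varepsilon,\varepsilon)\text{ contains no }3\eta\text{-clock}\tag{7}$$
is a finite reachability test. For fixed $K$, its graph has size singly exponential in $|Z_\eta||T_\eta|$.

**Lemma 2.** For every $\varepsilon>0$ there is $\lambda>0$ with the following property. Let $0\le\eta,\eta'\le\lambda$, and let $g,g'$ be $\lambda$-clocks within $\lambda$ of each other. If $g$ is $(\delta,\theta)$-revealing at level $\eta$, then $g'$ is $(\delta-2\varepsilon,\theta+\varepsilon)$-revealing at level $\eta'$. The number $\lambda$ depends only on $\varepsilon$, $\beta$, $\operatorname{diam}Z$ and the moduli of continuity of $f_0,h,s$.

*Proof.* Given an $\eta$-run $x$ along $g$, quantize $z_0$, $c$ and the inputs at level $\eta'$. This gives a partner run $x'$ along $g'$, whose phases are within $2\lambda$ of those of $x$.

Fix $e>0$ and choose $M$ with $\beta(\operatorname{diam}Z,M)\le e$. For a time $k$, let $j=\max(0,k-M)$. Consider the two exact runs starting at time $j$ from $(z_j,c+g_j)$ and $(z'_j,c+g_j)$, both with the inputs of $x$. By uniform continuity over at most $M$ steps, for small $\lambda$ their $z$-components at time $k$ are within $e$ of $z_k$ and $z'_k$, respectively.

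These two components are also within $e$ of each other. For $k\ge M$ this follows from the choice of $M$. For $k<M$ it holds once $\beta(\lambda,0)\le e$. Hence $\|z_k-z'_k\|\le3e$ for all $k$.

Taking $e$ and then $\lambda$ small, we ensure that the outputs and the values of the secret function along partner runs differ by at most $\varepsilon$. The same holds with $g$ and $g'$ exchanged.

Let $x$ witness that $g$ is revealing, and let $x'$ be its partner. Consider a run along $g'$ whose outputs are $(\delta-2\varepsilon)$-close to those of $x'$ up to time $n$. Its partner is $\delta$-close to $x$ in outputs, and so ends with $s_\eta\le\theta$. The run itself therefore ends with $s_{\eta'}\le\theta+\varepsilon$. ∎

A long approximate clock need not be close to any exact clock. The next lemma overcomes this by changing the word while keeping it in the language.

**Lemma 3.** Let $\alpha$ be nonresonant, let $\mathcal L$ be a regular language of nonempty words over a finite subset of $\mathbb T^d$, and let $\nu>0$. There is $\rho>0$ such that, if some word of $\mathcal L$ is within $\nu$ of a $\rho$-clock, then some word of $\mathcal L$ is within $2\nu$ of an exact clock.

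*Proof.* Fix a deterministic finite automaton for $\mathcal L$. For a state $q$, let $\Delta(q)\in[0,\infty]$ be the infimum of all $t\ge0$ such that some nonempty word leading to $q$ is within $\nu+t$ of an exact clock ending at $0$. There are finitely many states, so we can choose $e>0$ with $6e<\nu$ and
$$\Delta(q)\le6e\ \Longrightarrow\ \Delta(q)=0.\tag{8}$$
By Kronecker's theorem, the positive multiples of $\alpha$ are dense. Choose $M$ such that $\{\alpha,\dots,M\alpha\}$ is an $e$-net, and put $\rho=e/M$.

Let $b_0\cdots b_m\in\mathcal L$ be within $\nu$ of a $\rho$-clock $g$. Let $q_k$ be the state reached after reading $b_0\cdots b_k$. We have
$$|g_k-g_j-(k-j)\alpha|\le e\qquad(0\le k-j\le M).\tag{9}$$
Call $j$ a *return* if $|g_j|\le2e$. For every $k>M$, applying (9) from time $k-M-1$ shows that there is a return in $\{k-M,\dots,k-1\}$.

We prove the following claim by induction on $k$:

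> Some word leading to $q_k$ is within $\nu+4e$ of an exact clock ending at $g_k$.

Whenever the claim holds at a return $k$, translating that clock by $-g_k$ gives $\Delta(q_k)\le6e$. Then $\Delta(q_k)=0$ by (8).

For $k\le M$, the word $b_0\cdots b_k$ works by (9). For $k>M$, take a return $j$ with $k-M\le j<k$. By induction $\Delta(q_j)=0$. Hence some word $b'$ leading to $q_j$ is within $\nu+e$ of an exact clock ending at $0$.

The word $b'b_{j+1}\cdots b_k$ leads to $q_k$. Compare it with the exact clock of the same length ending at $g_k$. At the last letter of $b'$, this clock has the value $g_k-(k-j)\alpha$, which is within $3e$ of $0$. The distance along $b'$ is therefore at most $\nu+4e$. Along the remaining letters it is at most $\nu+e$, by (9). This proves the claim.

The state $q_m$ is accepting, so the case $k=m$ proves the lemma. ∎

**Theorem 4.** Let $\Sigma$ be oscillator-driven, let $\varepsilon>0$, and take $\lambda$ from Lemma 2.

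(i) If (7) holds for some $0<\eta\le\lambda/2$, then $\Sigma$ is $K$-step $\delta$-approximate pre-opaque.

(ii) If $\alpha$ is nonresonant and $\Sigma$ is $(K,\delta-6\varepsilon,3\varepsilon)$-pre-opaque, then (7) holds for all sufficiently small $\eta$.

(iii) For every resonant $\alpha$, there are $\delta,\varepsilon>0$ and a $(K,\delta-6\varepsilon,3\varepsilon)$-pre-opaque oscillator-driven system with frequency $\alpha$ for which (7) fails for all sufficiently small $\eta$.

*Proof.* (i) Otherwise some exact clock is $(\delta,0)$-revealing at level $0$. Its quantization in $T_\eta$ is a $2\eta$-clock. By Lemma 2 it belongs to $\mathcal L_\eta(\delta-2\varepsilon,\varepsilon)$, contradicting (7).

(ii) Put $\nu=\lambda/4$ and $\mathcal L=\mathcal L_\nu(\delta-4\varepsilon,2\varepsilon)$. Take $\rho$ from Lemma 3, and let $3\eta\le\min(\rho,\nu)$.

Suppose that a $3\eta$-clock $g$ belongs to $\mathcal L_\eta(\delta-2\varepsilon,\varepsilon)$. Its quantization in $T_\nu$ is a $3\nu$-clock within $\nu$ of $g$, so it belongs to $\mathcal L$ by Lemma 2. Lemma 3 now gives a word of $\mathcal L$ within $2\nu$ of an exact clock $g^*$. That word is a $4\nu$-clock. By Lemma 2 again, $g^*$ is $(\delta-6\varepsilon,3\varepsilon)$-revealing at level $0$, a contradiction.

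(iii) Let $m\cdot\alpha\in\mathbb Z$ with $m\ne0$, and put $\chi(\varphi)=\exp(2\pi\mathrm i\,m\cdot\varphi)$. Let $Z$ and $U$ be singletons, and set
$$h=\operatorname{Re}\chi,\qquad s=\tfrac12-\operatorname{Im}\chi,\qquad\delta=\tfrac14,\qquad\varepsilon=\tfrac1{24}.$$
The runs from $\varphi$ and $-\varphi$ have the same constant output, and one of them has $s\ge1/2$ throughout. So the system is $(K,0,1/8)$-pre-opaque.

Now take a nonresonant $\alpha'$ with $|\alpha'-\alpha|\le\eta$. The powers of $\chi(\alpha')$ are dense in the unit circle. At frequency $\alpha'$ and for large $n$, outputs that are $1/4$-close up to time $n$ therefore force $|\chi(\varphi)-\chi(\varphi')|\le0.3$ for the two initial phases. Choose such an $n$ with $\operatorname{Im}\chi((n+K)\alpha')\ge0.8$. The run from $0$ then shows that $(k\alpha')_{k\le n+K}$ is $(1/4,0)$-revealing at level $0$.

For $\eta\le\lambda/2$, Lemma 2 at frequency $\alpha'$ places its quantization in $\mathcal L_\eta(\delta-2\varepsilon,\varepsilon)$. Neither this language nor $\lambda$ depends on the frequency. The quantized word is a $3\eta$-clock for $\alpha$, so (7) fails. ∎

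For $d=0$, Theorem 4 recovers the guarantees of [1] with arbitrarily small extra loss, and it needs no one-step contraction inequality. Indeed, suppose that the abstraction of [1] certifies precision $\delta_0$. The concrete witnesses constructed there end within the inflation radius of a non-secret grid point. These finitely many points lie strictly farther than that radius from the closed set $S$. With $s=\operatorname{dist}(\cdot,S)$, the system is thus $(K,\delta_0,\theta)$-pre-opaque for some $\theta>0$. Part (ii) then certifies every $\delta>\delta_0$.

We give no explicit bound on the threshold for $\eta$ in part (ii). One refines the nets until (7) holds.

### C. Necessity of Bounded Sensitivity

Fix a computable nondecreasing function $\Lambda:\mathbb N\to\mathbb N_{\ge1}$.

**Definition 8.** A *$\Lambda$-instance* consists of:

- finite unions $X,U$ of rational boxes;
- programs that evaluate $f,h,s$ at rational points to any requested accuracy;
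- a number $K\in\mathbb N$ and a rational $\delta>0$;
- an integer $\ell$ such that $f,h,s$ are $\ell$-Lipschitz and
$$\|\xi_v(x)-\xi_v(x')\|\le\ell\,\Lambda(|v|)\,\|x-x'\|\qquad\text{for all }v,x,x'.\tag{10}$$

The instance is *robust* if $\Sigma$ is robustly $(K,\delta)$-pre-opaque, or if it fails to be $(K,\delta+\rho,-\rho)$-pre-opaque for some $\rho>0$.

We use the Novikov–Boone theorem [14]: some finitely presented group has an undecidable word problem. Triangulate its presentation complex [15] and place the vertices in general position. This gives a fixed finite connected two-dimensional complex $\Omega\subset\mathbb R^5$, with rational vertices, in which contractibility of edge loops is undecidable.

**Theorem 5.** There is an algorithm that decides $K$-step $\delta$-approximate pre-opacity on all robust $\Lambda$-instances if and only if $\Lambda$ is bounded. For unbounded $\Lambda$, undecidability holds with fixed $X\subset\mathbb R^8$, $h$, $s$ and $\delta$, any fixed $K$, and dynamics independent of the input.

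*Proof.* ($\Leftarrow$) Take $\sigma(r)=\ell(\max\Lambda)r$ and $\omega(r)=\ell r$. With rational nets and tables, $E_\eta$ is computable. Run two searches in parallel.

The first uses Theorem 1 to test condition (c) of Theorem 3 for $\eta=1,\frac12,\frac14,\dots$. Success proves pre-opacity. By Theorem 3(iii), it succeeds if $\Sigma$ is robustly pre-opaque.

The second enumerates $n$ and rational $x\in X$, $v\in U^n$, and seeks to confirm that
$$\min_{x'\in X,\ v'\in U^{n+K}}\max\Big\{\max_{i\le n}\|h(\xi_{v|i}(x))-h(\xi_{v'|i}(x'))\|-\delta,\ -s(\xi_{v'}(x'))\Big\}>0 .$$
This minimum is computable to any accuracy, since the function has a known Lipschitz constant. Success disproves pre-opacity. If $\Sigma$ is not $(K,\delta+\rho,-\rho)$-pre-opaque, the minimum is at least $\rho$ at some $(x,v)$. It is then positive at nearby rational points, so the search succeeds.

($\Rightarrow$) Let $\Lambda$ be unbounded. From an edge loop in $\Omega$ we construct a robust instance that is pre-opaque exactly when the loop is not contractible.

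*Step 1: certificates of contractibility.* Choose a finite union $V$ of rational boxes that contains $\Omega$ in its interior and retracts onto it. After translating and scaling, $0$ is a vertex of $\Omega$, and $V$ contains every point within distance $4$ of $\Omega$.

Let $C=\{z\in\mathbb R^2:1\le\|z\|\le2\}$. Project $C$ radially to its inner square and parametrize the loop by that square. This gives a computable map $\gamma:C\to\Omega$ with a known Lipschitz constant $\ell_\gamma\ge1$. It is null-homotopic in $V$ exactly when the loop is contractible in $\Omega$.

A rational polynomial map $G:\mathbb R^3\to\mathbb R^5$ is a *certificate* if $\Gamma(z,t)=\gamma(z)+G(z,t)-G(z,1)$ satisfies
$$\max_{C\times[0,1]}\operatorname{dist}(\Gamma,\Omega)<1,\qquad\max_{z\in C}\|\Gamma(z,0)\|<1.\tag{11}$$
A certificate deforms $\gamma$ within $V$ into a ball, so $\gamma$ is null-homotopic. Conversely, take a null-homotopy in $\Omega$ equal to $\gamma$ at $t=1$ and to $0$ at $t=0$. Any rational polynomial approximation within $1/3$ is a certificate. The strict inequalities (11) are semidecidable. Hence there is a search that finds a certificate exactly when the loop is contractible.

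*Step 2: the system.* Suppose that the search finds $G$ at step $T$. Compute an integer $L\ge1$ bounding the norm and the Lipschitz constant of $\partial_tG$ on $[-2,2]^2\times[0,1]$. Find $k_0\ge1$ with $\Lambda(k_0)\ge3^{3L}$, and put
$$\tau=\frac{2^{-T}}{3Lk_0}.$$
If the search never stops, put $\tau=0$ and $G=0$.

Let $X=C\times([0,1]\cup[2,3])\times V$, $U=[0,1]$, and $\zeta(y)=\min\{1,\operatorname{dist}(y,\mathbb R^5\setminus V)\}$. Omitting the input, define
$$f(z,t,y)=\begin{cases}(z,\,1,\,\gamma(z)),&t\ge2,\\[2pt]
\big(z,\,(1-\tau)t,\ y+\zeta(y)[G(z,(1-\tau)t)-G(z,t)]\big),&t\le1.\end{cases}$$
Set $h=1$ for $t\ge2$ and $h=0$ for $t\le1$. Let $s=\|y\|-2$ and $\delta=1/2$.

The bracket has norm at most $\tau L\le1$, so $f$ maps into $X$. If the search stops at step $T$, then $f$ is within $2^{-T}$ of the map with $\tau=0$. To evaluate $f$ within $2^{-j}$, run the search for $j+1$ steps and use $\tau=0$ if it has not stopped. Thus a program for $f$ can be written from the loop alone.

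*Step 3: sensitivity.* Suppose $\tau>0$. For $t\le1$, the increment of $y$ is $\tau tJ(z,t,y)$, where
$$J(z,t,y)=-\zeta(y)\int_0^1\partial_tG(z,(1-\tau r)t)\,dr .$$
The map $J$ is bounded by $L$ and is $2L$-Lipschitz. For two runs starting in $t\le1$, let $d_k$ be their largest distance up to time $k$. Since $t_k\le(1-\tau)^k$ and $|t_k-t'_k|\le(1-\tau)^kd_0$,
$$d_{k+1}\le\big(1+3L\tau(1-\tau)^k\big)d_k .$$
It follows that $d_1\le2d_0$ and
$$d_k\le\exp\big(3L\min\{k\tau,1\}\big)d_0\le3\Lambda(k)d_0 .$$
For the last inequality, use $3Lk\tau\le1$ when $k\le k_0$, and $\Lambda(k)\ge3^{3L}$ otherwise. The bounds $d_1\le2d_0$ and $d_k\le3\Lambda(k)d_0$ are trivial for $\tau=0$.

Two runs starting in $t\ge2$ incur one extra factor $\ell_\gamma$. States in different ranges of $t$ are at distance at least $1$. Hence any integer $\ell\ge3\ell_\gamma+\operatorname{diam}X$ satisfies Definition 8, whatever the outcome of the search.

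*Step 4: a contractible loop.* Every run starting in $t\ge2$ satisfies $y_{k+1}=\Gamma(z,(1-\tau)^k)$, because $\zeta=1$ along $\Gamma$. By (11), all these runs have $s<-1$ from some common time on. All other runs differ from them in output by $1$ at time $0$. So $\Sigma$ is not $(K,3/4,-1/4)$-pre-opaque.

*Step 5: a noncontractible loop.* Now $\tau=0$. Since $V$ is a compact neighborhood retract, there is $\rho\in(0,1/2)$ such that continuous maps into $V$ at distance at most $\rho$ are homotopic.

Let $\psi$ be a continuous $\rho$-perturbation. After time $0$ all its runs lie in $t\le1$, so their outputs depend only on the initial value $t_0$. For fixed $t_0$ and $v$, consider the $y$-component of
$$z\longmapsto\psi_v(z,t_0,\gamma(z)).$$
It equals $\gamma$ for $v=\emptyset$ and changes by at most $\rho$ at each step. It is therefore homotopic to $\gamma$, and cannot lie in the ball $\{\|y\|\le3\}\subset V$. So at any prescribed time, some run with the same outputs has $s>1$. Hence $\Sigma$ is robustly $(K,1/2)$-pre-opaque.

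Both cases give robust instances. An algorithm for them would decide contractibility of edge loops in $\Omega$, which is impossible. ∎

Thus even growth as slow as $\log\log k$ rules out a sound and robustly complete verification algorithm for dynamics given by programs. Each system in the proof is in fact incrementally Lyapunov stable, with a bound that depends on the outcome of the search. The algorithm therefore needs the bound $\sigma$ to be known.

## VI. Examples

**Example 1.** Let $X=\mathbb T$ and $\varphi_{k+1}=\varphi_k+\alpha$, with $\alpha$ irrational. Take
$$h(\varphi)=|\cos2\pi\varphi|,\qquad s(\varphi)=\tfrac12-\cos2\pi\varphi .$$
The runs from $\varphi$ and $\varphi+\frac12$ have equal outputs, and at each time one of them has $s\ge\frac12$. By Theorem 4, test (7) certifies $K$-step $\delta$-approximate pre-opacity for every $K$ and every $\delta>0$.

Suppose instead that a finite system is related to this one by the relation of [1], with precision $\varepsilon$. Related states then have $\varepsilon$-close outputs, and transitions are matched in both directions. An abstract run matching a concrete run repeats a state $a$, say at times $i<j$. Traversing this cycle repeatedly shows that every $\varphi_i+k(j-i)\alpha$ is related to $a$. The outputs of these points are dense in $[0,1]$, so $\varepsilon\ge1/2$. The certified precision $\delta+2\varepsilon$ is then at least $1$, the whole output range.

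**Example 2.** Let $X$ be the Euclidean unit sphere in $\mathbb R^3$, and let $U$ be any nonempty compact set of rotation matrices. Take $f(x,u)=ux$, $h(x)=|x_1|$ and $s(x)=\frac12-x_1$. Here the inputs act on the undamped directions, and the system is $\sigma$-stable with $\sigma(r)=r$.

Fix $e\in(0,1/2)$ and take $\rho\le e$ as in Lemma 1. Let $\psi$ be a $(\sigma,\rho)$-perturbation, with continuous approximation $\psi'$. Each $\psi'_v$ is homotopic to a rotation, so it is onto. It increases distances by at most $3e$.

Given $x$, choose $x''$ with $\psi'_v(x'')=-\psi'_v(x)$. Then $\|x-x''\|\ge2-3e$, and the parallelogram law gives $\|x+x''\|\le\sqrt{12e}$. Consequently,
$$\|\psi_v(-x)+\psi_v(x)\|\le e':=\sqrt{12e}+5e\qquad\text{for all }v.$$
Under a common input, the runs from $x$ and $-x$ have $e'$-close outputs. At each time one of them has $s\ge\frac12-e'$. Since $e'\to0$ as $e\to0$, the system is $\sigma$-robustly $(K,\delta)$-pre-opaque for every $K$ and every $\delta>0$. By Theorem 3, all sufficiently fine ensemble abstractions certify this.

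## VII. Conclusion

Finite abstractions can verify approximate pre-opacity of compact control systems that never forget their initial states. With a known incremental Lyapunov bound, ensemble abstractions are sound and robustly complete. For stable systems driven by nonresonant oscillators, margins in the precision and the secret set suffice. For dynamics given by programs, no unbounded computable growth of sensitivity can be allowed. We leave open whether the exponential size of the ensemble abstraction is necessary, and how the required resolution in Theorem 4 depends on the frequency.
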